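# OBOE: Out-of-Bag Orthogonal Expansion for Oracle-Efficient Regression Adjustment Under Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regression adjustment can make a network experiment more precise, but the best adjustment must be learned from dependent data. Shi, Lyu and Lu (2026) attain the oracle variance $\sigma_*^2/n^2$ with a fixed number of prespecified, well-conditioned features. They assume that the dependency degree $\delta$, the inverse propensity bound $\eta$ and the outcome bound $M$ are polylogarithmic. We determine how far this guarantee extends. Our estimator, OBOE, expands the exposure weights into orthogonal components and adjusts each component with out-of-bag predictions. It is exactly unbiased. Given any $N$ feature spaces of dimension at most $p$, it is asymptotically normal and at least as precise as the best adjustment in any of them whenever
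$$(p+\log N+\log^2 n)\,\eta^2\delta^2M^2=o(\sigma_*^2).$$
Nothing else is assumed about the features. A lower bound for all estimators shows that this condition is sharp in the worst case, apart from the additive term $\log^2 n$. We also obtain normality with features trained by an arbitrary algorithm, without assuming that the algorithm is stable or converges.

## 1 Introduction

### 1.1 Background

In a network experiment, one treatment can move the outcomes of many units. Inverse probability weighting remains unbiased (Aronow and Samii, 2017), but its variance can be large. After adjustment, the variance is a quadratic form in the residuals whose matrix $\Lambda$ is determined by the design.

The GAUGER estimator of Shi, Lyu and Lu (2026) calibrates predictions against this form. Their main result, Theorem 4.2, gives asymptotic normality with the smallest variance among linear adjustments. It requires polylogarithmic $\eta$, $\delta$ and $M$, second-order positivity, and a fixed number of bounded features satisfying an eigenvalue condition. It also treats the features as nonrandom, although in their implementation a graph neural network (GNN) learns them from the experiment.

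### 1.2 Our contributions

We first construct an unbiased estimator whose variance is controlled by the $\Lambda$-weighted risk of any learner run on a random subsample (Theorem 3.1). Its normal approximation needs no stability or convergence assumption on the learner.

Our main result, Theorem 4.1, attains the oracle variance under the condition in the abstract. It drops second-order positivity and all boundedness and eigenvalue conditions on the features. The dimension, degree and inverse propensities may grow polynomially, and the feature space may be chosen from the data. Theorem 4.2 gives the matching lower bound, jointly in $n,p,N,\eta,\delta$ and $M$. Corollary 5.1 covers the procedure that first trains features and then calibrates them.

### 1.3 Related work

Variance-optimal adjustment in fixed dimension was developed by Middleton (2018), Chang (2023) and Lu, Wang and Zhang (2024). The closest later work is the neighborhood-excluded cross-fitting of Yu, Zhao and Liu (2026), which is also exactly unbiased. Their central limit theorem requires the predictions to converge, at a rate that becomes more demanding as the number of folds grows with the degree. For linear adjustment they give sufficient conditions that reduce to $p=o(n)$ on sparse networks.

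Zhang, Wei and Liu (2026) study Lasso adjustment under approximate neighborhood interference with fixed overlap. Sullivan, Mukherjee and Ghassami (2027) obtain unbiased adjustment in a linear exposure model and learn combinations of estimators across independent components. These three papers use other estimands or interference models, so their settings and ours are not nested. To our knowledge, neither the sharp threshold nor normality for arbitrary learners was known under network interference.

We borrow several ideas:

- Out-of-bag adjustment without interference appears in Wager et al. (2016) and Wu and Gagnon-Bartsch (2018).
- The stabilizing effect of averaging over subsamples goes back to Hoeffding (1948); see also Soloff, Barber and Willett (2024).
- Fourier expansions are an established tool for network experiments; see, for example, Loomba and Eckles (2026).
- Our calibration uses minimum-distance fitting (Yatracos, 1985) and Q-aggregation (Dai, Rigollet and Zhang, 2012). Its analysis uses the coloring argument of Janson (2004).

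## 2 A design-based setup

There are $n\ge2$ units with independent, nondegenerate Bernoulli treatments $A_1,\dots,A_n$. The exposure $D_i$ is a known function of the treatments in a nonempty set $\mathcal N_i$. Potential outcomes are fixed, and we observe $Y_i=Y_i^{(D_i)}$. For $d_1\ne d_2$, the target is
$$\tau=\frac1n\sum_{i=1}^n\big(Y_i^{(d_1)}-Y_i^{(d_2)}\big).$$
For an index $a=(i,k)$ with $k\in\{1,2\}$, write $y_a=Y_i^{(d_k)}$, $I_a=\mathbf 1(D_i=d_k)$ and $\pi_a=\mathbb EI_a$.

Let $\Delta_{ij}=\mathbf 1(\mathcal N_i\cap\mathcal N_j\neq\emptyset)$. Shi, Lyu and Lu define $\Delta$ by pairwise dependence, but their normal approximation uses joint independence of nonadjacent sets of units. Our definition guarantees that property and agrees with their two-hop example.

**Assumption 2.1.** For known $\eta\ge2$, $M>0$ and an integer $\delta\ge1$:

(a) $\pi_a\ge1/\eta$ for all $a$;

(b) every row of $\Delta$ sums to at most $\delta$;

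(c) $y\in\mathcal K:=[-M,M]^{2n}$.

This assumption holds throughout, and we set $L=\eta\delta$. All quantities may depend on $n$, except that $C$ denotes universal constants.

**AIPW estimators.** Put $\xi_{ik}=(-1)^{k-1}(I_{ik}/\pi_{ik}-1)$ and $\Lambda=\mathbb E\xi\xi^\top$. Write $\langle f,f'\rangle_\Lambda=f^\top\Lambda f'$ and $\lambda=\|\Lambda\|_{\rm op}$. Let $\hat\tau^{\rm ht}$ be the Horvitz–Thompson estimator. For fixed predictions $f\in\mathbb R^{2n}$, the augmented estimator $\hat\tau_f=\hat\tau^{\rm ht}-\xi^\top f/n$ satisfies
$$n(\hat\tau_f-\tau)=\xi^\top(y-f),\qquad n^2\operatorname{Var}\hat\tau_f=\|y-f\|_\Lambda^2 .$$

For $c\in\mathbb R^{2n}$ let $X_i=\sum_kc_{ik}I_{ik}/\pi_{ik}$. Since $I_{i1}I_{i2}=0$ and nonadjacent units are independent,
$$\sum_i\mathbb EX_i^2\le\eta\|c\|_2^2,\qquad \operatorname{Var}\sum_iX_i\le\delta\sum_i\mathbb EX_i^2. \tag{1}$$
In particular, $\lambda\le L$.

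**Graph-weighted projections.** Modulo $\ker\Lambda$, the seminorm $\|\cdot\|_\Lambda$ is Euclidean. Let $\Pi_V$ be the projection onto a subspace $V$ in this geometry. Let $\operatorname{clip}(f)$ be a point of $\mathcal K$ nearest to $f$ in $\|\cdot\|_\Lambda$, with ties broken by least Euclidean norm. Projection onto a convex set is nonexpansive, so
$$\|\operatorname{clip}(f)-\operatorname{clip}(f')\|_\Lambda\le\|f-f'\|_\Lambda,\qquad \|y-\operatorname{clip}(f)\|_\Lambda\le\|y-f\|_\Lambda. \tag{2}$$

**Terminology.** Write $d_{\rm K}(X)=\sup_t|\mathbb P(X\le t)-\Phi(t)|$. An estimator $\hat\tau$ *attains* $s=s_n>0$ if every subsequence has a further subsequence along which $n(\hat\tau-\tau)/s$ converges in law to a centered normal with variance in $[0,1]$. This implies
$$\liminf_n\mathbb P(n|\hat\tau-\tau|\le zs)\ge2\Phi(z)-1\quad\text{for all }z>0. \tag{3}$$

## 3 Model adjustment under interference: graph-weighted accuracy is sufficient

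Unit-level cross-fitting gives different fitted models to different units. This can destroy the cancellations between units that make a $\Lambda$-norm small. We cross-fit orthogonal components of $\xi$ instead.

**Orthogonal expansion.** The functions $\chi_U=\prod_{j\in U}(A_j-\mathbb EA_j)/\operatorname{sd}(A_j)$, for $U\subseteq[n]$, form an orthonormal basis. Let $\mathcal U$ be the family of nonempty sets contained in some $\mathcal N_i$. With $c_U=\mathbb E[\xi\chi_U]$,
$$\xi=\sum_{U\in\mathcal U}\chi_Uc_U,\qquad\Lambda=\sum_{U\in\mathcal U}c_Uc_U^\top .$$

**Subsamples.** Fix $0<\epsilon\le1/4$ and put $q=\epsilon/\delta$. Let $S$ contain each unit independently with probability $q$, independently of $A$. Put $B=\bigcup_{i\in S}\mathcal N_i$. A set in $\mathcal U$, or a singleton, meets at most $\delta$ of the sets $\mathcal N_i$. Hence
$$\mathbb P(B\cap U\ne\emptyset)\le\epsilon\quad\text{if }U\in\mathcal U\text{ or }|U|\le1. \tag{4}$$

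A *learner* is any square-integrable prediction $\hat g_S\in\mathbb R^{2n}$ computed from $S$, the data $(D_i,Y_i)_{i\in S}$ and pretreatment information. It may use an independent random seed, which we regard as part of $S$. Given $S$, it is a function of $A_B$. We write $\mathbb E_S$ for the average over $S$ with the experiment held fixed.

**The OBOE estimator** is
$$\hat\tau=\hat\tau^{\rm ht}-\frac1n\sum_{U\in\mathcal U}\chi_U\,c_U^\top\,\mathbb E_S\big[\hat g_S\mid B\cap U=\emptyset\big]. \tag{5}$$
It is a function of the observed data. Appendix A.1 approximates it without enumerating $\mathcal U$.

**Theorem 3.1 (Adjustment with an arbitrary learner).** Put
$$g=\mathbb E\hat g_S,\quad \sigma=\|y-g\|_\Lambda,\quad v=\mathbb E\|\hat g_S-g\|_\Lambda^2,\quad R=\mathbb E\|y-\hat g_S\|_\Lambda^2=\sigma^2+v .$$

(i) $\mathbb E\hat\tau=\tau$ and $n^2\mathbb E(\hat\tau-\hat\tau_g)^2\le5\epsilon v$.

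(ii) For every fixed $f$,
$$n^2\mathbb E(\hat\tau-\hat\tau_f)^2\le(1+5\epsilon)\,\mathbb E\|\hat g_S-f\|_\Lambda^2 .$$
In particular, $n^2\operatorname{Var}\hat\tau\le(1+5\epsilon)R$.

(iii) Suppose the learner takes values in $\mathcal K$. If $\sigma>0$, then
$$d_{\rm K}\Big(\frac{n(\hat\tau-\tau)}\sigma\Big)\le C\Big\{\frac{LM\log n}{\sigma}+\Big(\frac{\epsilon v}{\sigma^2}\Big)^{1/3}\Big\}.$$
If $\epsilon\to0$ and $LM\log n=o(\sqrt R)$, then $\hat\tau$ attains $\sqrt R$.

By (2), any learner can be clipped into $\mathcal K$ without increasing $R$. The factor $\epsilon$ in (i) is what makes a stability assumption unnecessary.

## 4 Model construction and calibration

### 4.1 The calibrated learner

Let $V_1,\dots,V_N\subseteq\mathbb R^{2n}$ be fixed subspaces of dimension at most $p$, where $p\ge1$. Define
$$\mathcal F=\bigcup_mV_m,\qquad \sigma_*=\min_{f\in\mathcal F}\|y-f\|_\Lambda,\qquad\bar p=p+\log N .$$
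The setting of GAUGER is $N=1$, with $V_1$ the column space of the block-diagonal feature matrix. Choosing $p$ features out of $p'$ corresponds to $N=\binom{p'}p$.

The learner starts from the weighted subsample
$$\tilde y_{ik}=\frac{\mathbf 1(i\in S)\,I_{ik}Y_i}{q\,\pi_{ik}} .$$
If $N=1$, it returns $\hat g_S=\operatorname{clip}(\Pi_{V_1}\tilde y)$. If $N>1$, it has two stages.

**(S1) Reconstruction.** For each pair $m,m'$, take a $1/2$-net with at most $5^{2p}$ points of the $\Lambda$-unit sphere of $V_m+V_{m'}$. Let $\mathcal H$ be the union of these nets. With $\gamma=\sqrt{\lambda q/(4\eta\bar p)}$, compute
$$T_h=\sum_a(\Lambda h)_a\mathbf 1\{|(\Lambda h)_a|\le\gamma\}\,\tilde y_a,\qquad \hat z\in\operatorname*{argmin}_{z\in\mathcal K}\max_{h\in\mathcal H}|T_h-\langle h,z\rangle_\Lambda| .$$

**(S2) Aggregation.** For a probability measure $\nu$ on $\mathcal F$ with mean $\bar\nu$, let
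$$J_z(\nu)=\|z-\bar\nu\|_\Lambda^2+\int\|z-f\|_\Lambda^2\,\nu(df).$$
Let $Q(z)$ be the mean of a minimizer of $J_z$. Return $\hat g_S=\operatorname{clip}(Q(\hat z))$.

### 4.2 Theoretical insights

**Theorem 4.1 (Asymptotic normality and efficiency).** Let $\hat\tau$ be the estimator (5) with the calibrated learner. Put
$$r^2=\frac{M^2\lambda L\bar p}{\epsilon},\qquad \rho^2=\begin{cases}r^2,&N=1,\\ r^2+r\sigma_*,&N>1.\end{cases}$$
There is a nonrandom $g_0\in\mathcal K$ with $\sigma_0:=\|y-g_0\|_\Lambda\le\sigma_*$ such that the following hold.

(i) The estimator is unbiased, and
$$n^2\mathbb E(\hat\tau-\hat\tau_{g_0})^2\le C\rho^2,\qquad n^2\operatorname{Var}\hat\tau\le(\sigma_*+C\rho)^2 .$$

(ii) If $\sigma_0>0$, then
$$d_{\rm K}\Big(\frac{n(\hat\tau-\tau)}{\sigma_0}\Big)\le C\Big\{\frac{LM\log n}{\sigma_0}+\Big(\frac\rho{\sigma_0}\Big)^{2/3}\Big\}.$$

(iii) Take $\epsilon=1/4$ and suppose that
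$$(p+\log N+\log^2n)\,\eta^2\delta^2M^2=o(\sigma_*^2). \tag{6}$$
Then $\hat\tau$ attains $\sigma_*$, and $\limsup n^2\operatorname{Var}(\hat\tau)/\sigma_*^2\le1$. If also $N=1$ and some oracle minimizer lies in $\mathcal K$, then $n(\hat\tau-\tau)/\sigma_*$ converges in law to the standard normal.

Under the assumptions of Shi, Lyu and Lu, the left side of (6) is polylogarithmic and $\sigma_*^2\gtrsim n$. Their eigenvalue condition bounds the oracle coefficient, so the oracle predictions lie in $\mathcal K$ once $M$ is enlarged by a constant factor. Part (iii) then gives our estimator the limit law in their theorem.

Condition (6) allows much more. For bounded $\eta$ and $M$ it reads:

| Oracle variance | Condition (6) |
|---|---|
| $\sigma_*^2\asymp n$ | $\bar p\,\delta^2=o(n)$ and $\delta=o(\sqrt n/\log n)$ |
| $\sigma_*^2\asymp n\delta$ | $\bar p\,\delta=o(n)$ and $\delta=o(n/\log^2n)$ |

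The next result shows that the dependence on each parameter is unavoidable, even for biased or randomized estimators.

**Theorem 4.2 (Sharpness).** Let $p,N,\delta\ge1$ be integers, and let $\eta\ge2$ and $M>0$.

(a) If $n\ge L$, there are an experiment satisfying Assumption 2.1 and spaces $V_1,\dots,V_N$ with the following property. For every estimator $\tilde\tau$, some $y\in\mathcal K$ has $\sigma_*=0$ and
$$n^2\mathbb E(\tilde\tau-\tau)^2\ge\tfrac1{32}M^2L\min\{n,L\bar p\}.$$

(b) Let $s_n$ satisfy $LM=o(s_n)$ and $s_n^2\le nLM^2/3$. Suppose $\bar pL^2M^2\ge c_0s_n^2$ for a constant $c_0\in(0,1]$. Then there are such experiments and spaces, and finite sets $\mathcal Y_n\subset\mathcal K$ on which $\sigma_*/s_n\to1$ uniformly, such that every estimator and every $z>0$ satisfy
$$\limsup_n\min_{y\in\mathcal Y_n}\mathbb P_y\big(n|\tilde\tau-\tau|\le z\sigma_*\big)\le2\Phi\Big(\frac z{\sqrt{1+c_0/40}}\Big)-1 .$$

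By (3), no estimator attains $\sigma_*$ for all outcome sequences in case (b). The upper restriction on $s_n$ costs only a constant, since $\sigma_*^2\le\|y\|_\Lambda^2\le2nLM^2$ always holds.

Theorem 4.1 with $\epsilon=1/4$ gives $n^2\operatorname{Var}\hat\tau\le2\sigma_*^2+CM^2L^2\bar p$. Also $n^2\operatorname{Var}\hat\tau^{\rm ht}\le2nLM^2$. Together with (a), these bounds show that for $n\ge L$ the minimax value of $n^2\mathbb E(\tilde\tau-\tau)^2-2\sigma_*^2$, over experiments, spaces and outcomes, has exact order
$$M^2\eta\delta\,\min\{n,\ \eta\delta(p+\log N)\}.$$

## 5 GNN-assisted estimator

Theorem 4.1 competes with every member of a prespecified family. We can also use a single trained representation, with no restriction on the size of the model.

**Stage 1: Training.** Split $S$ into $S'$ and $S''$ by fair coins. Apply any algorithm, such as a GNN, to the data of $S'$. It outputs a feature space $\hat V$ of dimension at most $p$.

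**Stage 2: Calibration.** Call unit $i$ *free* if $\mathcal N_i$ misses $B'=\bigcup_{j\in S'}\mathcal N_j$. With $q'=q/(2-q)$, set
$$\check y_{ik}=\frac{\mathbf 1(i\in S'',\ i\text{ free})\,I_{ik}Y_i}{q'\pi_{ik}},\qquad\hat g_S=\operatorname{clip}(\Pi_{\hat V}\check y).$$

**Corollary 5.1 (Trained features).** Let $\bar\sigma^2=\mathbb E\min_{f\in\hat V}\|y-f\|_\Lambda^2$, and suppose $\epsilon=\sqrt{pL/n}\le1/4$. Then $\hat\tau$ is unbiased and
$$n^2\operatorname{Var}\hat\tau\le(1+5\epsilon)\big(\bar\sigma^2+4\lambda M^2\sqrt{npL}\big).$$
If $\lambda M^2\sqrt{npL}+(LM\log n)^2=o(\bar\sigma^2)$, then $\hat\tau$ attains $\bar\sigma$.

The benchmark $\bar\sigma$ refers to features trained on the subsample $S'$. When $\eta,\delta,M$ are polylogarithmic and $\bar\sigma^2\gtrsim n$, the corollary allows $p$ as large as $n/\operatorname{polylog}(n)$.

## 6 Discussion

The lower bounds use disjoint clusters of size $\delta$. So in the worst case, learning the optimal adjustment costs the same order on general networks as on clusters.

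Several questions remain. We do not know whether the term $\log^2n$ in (6) is needed; it matters only when $\bar p=o(\log^2n)$. Particular networks may allow more than the worst-case threshold. For $N>1$ we give no efficient algorithm for the calibrated learner. Finally, the confidence intervals of Appendix A.2 need conditions beyond (6), which we do not claim to be sharp.

## A Additional details

In this appendix the learner takes values in $\mathcal K$, and $g,\sigma,v$ are as in Theorem 3.1.

### A.1 Monte Carlo approximation

Let $\mathsf E_B$ integrate out the treatments in $B$. Thus $\mathsf E_B\xi$ is obtained by replacing each $I_a$ with a conditional exposure probability. Draw independent subsamples $S_1,S_2,\dots$ with treatment sets $B_1,B_2,\dots$, and define
$$\xi^{(l)}=\mathsf E_{B_l}\prod_{j<l}(\mathrm{Id}-\mathsf E_{B_j})\,\xi,\qquad G_K=\sum_{l=1}^K\hat g_{S_l}^\top\xi^{(l)},\qquad K=\lceil\log_4(2n)\rceil .$$
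Since $\mathsf E_B\mathsf E_{B'}=\mathsf E_{B\cup B'}$, one draw of $G_K$ needs $K$ fits and at most $2\sqrt{2n}$ vectors of conditional probabilities. Let $\bar G$ average $T$ independent draws, and put $\hat\tau^{\rm mc}=\hat\tau^{\rm ht}-\bar G/n$.

**Proposition A.1.** The estimator $\hat\tau^{\rm mc}$ is unbiased, and
$$n\|\hat\tau^{\rm mc}-\hat\tau\|_{L^2}\le2\sqrt{v/T}+2M\sqrt\lambda .$$

For the calibrated learner $v\le C\rho^2$ by (8) below, so one draw preserves Theorem 4.1.

### A.2 Variance estimation

Let $\pi_{ab}=\mathbb EI_aI_b$. Take any symmetric $\tilde\Lambda\succeq\Lambda$ with $\tilde\Lambda_{ab}=0$ whenever $\pi_{ab}=0$, such as the variance bound of Aronow and Samii (2017). Put $\omega_{ab}=\tilde\Lambda_{ab}/\pi_{ab}$, with $0/0=0$, and $\Omega=\max_a\sum_b|\omega_{ab}|$. With $e=y-\hat g_S$, the statistic
$$\hat s^2=\max\Big\{0,\ \mathbb E_S\sum_{a,b}\omega_{ab}I_aI_b\,e_ae_b\Big\}$$
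uses only observed outcomes.

**Proposition A.2 (Conservative intervals).** If $(LM\log n)^2+M^2\Omega(\epsilon n+\sqrt{n\delta})=o(\sigma^2)$, then
$$\liminf_n\mathbb P(n|\hat\tau-\tau|\le z\hat s)\ge2\Phi(z)-1\quad\text{for all }z>0 .$$

For example, suppose $\eta,\delta,M,\Omega$ are bounded, $\sigma_0^2\asymp n$ and $\bar p=o(n)$. Use the calibrated learner with $\epsilon=\sqrt{\bar p/n}$. Then (8) gives $|\sigma-\sigma_0|\le C\rho=o(\sqrt n)$, so the intervals are valid and $\hat\tau$ attains $\sigma_*$.

## B Additional theoretical results

**Lemma B.1 (One space).** For any $q\in(0,1]$ and any fixed space $V$ of dimension at most $p$, we have $\mathbb E\tilde y=y$ and
$$\mathbb E\|\Pi_V(\tilde y-y)\|_\Lambda^2\le p\lambda\eta M^2(\delta+1/q).$$

For the next two lemmas, let $\zeta(z)=\max_{m,m'}\|\Pi_{V_m+V_{m'}}(z-y)\|_\Lambda$.

**Lemma B.2 (Many spaces).** The output of (S1) satisfies $\mathbb E\zeta(\hat z)^2\le Cr^2$.

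**Lemma B.3 (Aggregation).** The map $Q$ is well defined modulo $\ker\Lambda$. It satisfies $\|y-Q(y)\|_\Lambda\le\sigma_*$ and
$$\|Q(z)-Q(y)\|_\Lambda^2\le32\zeta(z)^2+6\zeta(z)\sigma_* .$$

The last lemma is a consequence of two known results, which are quoted in its proof.

**Lemma B.4 (Normal approximation).** Let $f\in\mathcal K$ be nonrandom and let $\tilde\tau$ be any estimator. Put $\sigma_f=\|y-f\|_\Lambda$ and $\varrho=n\|\tilde\tau-\hat\tau_f\|_{L^2}$.

(a) If $\sigma_f>0$, then $d_{\rm K}(n(\tilde\tau-\tau)/\sigma_f)\le C\{LM\log n/\sigma_f+(\varrho/\sigma_f)^{2/3}\}$.

(b) If $\sigma_f\le(1+o(1))s$ and $\varrho+LM\log n=o(s)$, then $\tilde\tau$ attains $s$.

## C Proof

### C.1 Proof of Theorem 3.1

Let $m_S=\mathbb E[\hat g_S\mid S]$. Then $v=v_1+v_2$, where
$$v_1=\mathbb E\|\hat g_S-m_S\|_\Lambda^2,\qquad v_2=\mathbb E\|m_S-g\|_\Lambda^2 .$$
For $U\in\mathcal U$ put $w_U=\mathbf 1(B\cap U=\emptyset)/\mathbb P(B\cap U=\emptyset)$. By (4),
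$$\mathbb Ew_U=1,\qquad w_U\le\tfrac43,\qquad\operatorname{Var}w_U\le\tfrac43\epsilon .$$
From (5), $n(\hat\tau_g-\hat\tau)=\mathbb E_SZ_S+Z'$, where
$$Z_S=\Big(\sum_Uw_U\chi_Uc_U\Big)^{\!\top}(\hat g_S-m_S),\qquad Z'=\sum_U\chi_U\,\mathbb E_S\big[(w_U-1)\,c_U^\top(m_S-g)\big].$$

Given $S$, the first factor of $Z_S$ depends only on treatments outside $B$, and the second only on treatments in $B$. Both are centered. Hence $\mathbb EZ_S=0$. Also $\mathbb EZ'=0$, which proves unbiasedness.

The first factor has conditional covariance $\sum_Uw_U^2c_Uc_U^\top\preceq\frac{16}9\Lambda$, so $\mathbb EZ_S^2\le\frac{16}9v_1$. Parseval's identity and Cauchy–Schwarz give
$$\mathbb EZ'^2\le\tfrac43\epsilon\sum_U\mathbb E\{c_U^\top(m_S-g)\}^2=\tfrac43\epsilon v_2 .$$

We now show that averaging $Z_S$ over $S$ gains a factor $2\epsilon$. Expand $Z_S=\sum_{W\subseteq[n]}\alpha_S(W)\chi_W$. It is a combination of products $\chi_U\chi_{U'}=\chi_{U\cup U'}$ with $U\in\mathcal U$, $U\cap B=\emptyset$ and $\emptyset\ne U'\subseteq B$. Therefore $\alpha_S(W)$ vanishes outside the event
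$$\mathcal E_W=\{W\cap B\neq\emptyset,\ \ W\setminus B\in\mathcal U\}.$$
We claim that
$$\mathbb P(\mathcal E_W)\le2\epsilon\quad\text{for every }W. \tag{7}$$
For $W\in\mathcal U\cup\{\emptyset\}$ this follows from (4). Otherwise choose a minimal nonempty $W_0\subseteq W$ outside $\mathcal U$, and a point $j\in W_0$. The family $\mathcal U$ is closed under taking nonempty subsets, so $B$ must meet $W_0$ on $\mathcal E_W$. By minimality, $W_0\setminus\{j\}\in\mathcal U\cup\{\emptyset\}$. Applying (4) to this set and to $\{j\}$ proves (7).

By (7) and Cauchy–Schwarz,
$$\mathbb E(\mathbb E_SZ_S)^2=\sum_W\{\mathbb E_S\alpha_S(W)\}^2\le2\epsilon\sum_W\mathbb E_S\alpha_S(W)^2=2\epsilon\,\mathbb EZ_S^2\le\tfrac{32}9\epsilon v_1 .$$
The triangle inequality and Cauchy–Schwarz now give
$$n^2\mathbb E(\hat\tau-\hat\tau_g)^2\le\big(\tfrac{32}9+\tfrac43\big)\epsilon(v_1+v_2)\le5\epsilon v ,$$
which proves (i).

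For (ii),
$$n\|\hat\tau-\hat\tau_f\|_{L^2}\le\sqrt{5\epsilon v}+\|g-f\|_\Lambda\le\sqrt{1+5\epsilon}\,\big(v+\|g-f\|_\Lambda^2\big)^{1/2},$$
and $v+\|g-f\|_\Lambda^2=\mathbb E\|\hat g_S-f\|_\Lambda^2$. The variance bound is the case $f=y$, since $\hat\tau_y=\tau$.

For (iii), $g\in\mathcal K$ by convexity. Apply Lemma B.4 with $f=g$. ∎

### C.2 Proof of Lemma B.1

Unbiasedness is immediate. Let $\|h\|_\Lambda=1$, so that $\|\Lambda h\|_2^2\le\lambda$. Define $X_i$ as in (1) with $c_a=(\Lambda h)_ay_a$. Then $\langle h,\tilde y\rangle_\Lambda=\sum_i\mathbf 1(i\in S)X_i/q$. Conditioning on $A$ and using (1),
$$\operatorname{Var}\langle h,\tilde y\rangle_\Lambda\le\frac1q\sum_i\mathbb EX_i^2+\operatorname{Var}\sum_iX_i\le\lambda\eta M^2(\delta+1/q).$$
Sum over a $\Lambda$-orthonormal basis of $V$ modulo $\ker\Lambda$. ∎

### C.3 Proof of Lemma B.2

If $\mathcal H$ is empty, then $\zeta=0$. Otherwise put
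$$x=4\bar p,\qquad r_0=M\sqrt{\lambda\eta x/q}=2r,\qquad t=\frac{q}{2\eta M\gamma}=\frac x{2r_0}.$$
Note that $2|\mathcal H|\le2N^225^p\le e^x$.

Fix $h\in\mathcal H$. The bias from truncation satisfies
$$|\mathbb ET_h-\langle h,y\rangle_\Lambda|\le M\|\Lambda h\|_2^2/\gamma\le r_0 .$$
Write $T_h=\sum_i\mathbf 1(i\in S)X_i/q$ as in C.2, with the truncated coefficients. Then $|X_i|\le\eta M\gamma$ and $\sum_i\mathbb EX_i^2\le\lambda\eta M^2$.

For either sign, $u_i=\pm tX_i/q$ satisfies $|u_i|\le1/2$. Using $e^u\le1+u+u^2$ for $|u|\le1$,
$$\mathbb E_Se^{\pm tT_h}=\prod_i\{1+q(e^{u_i}-1)\}\le\exp\Big\{q\sum_i(u_i+u_i^2)\Big\}.$$
Color the units with $\delta$ colors so that distinct adjacent units have different colors. Within a color, the $u_i$ are independent. Since $q\delta=\epsilon$, Hölder's inequality gives
$$\mathbb Ee^{\pm tT_h}\le\prod_i\big(\mathbb Ee^{\epsilon(u_i+u_i^2)}\big)^{1/\delta}\le\exp\Big\{q\sum_i\mathbb E(u_i+2u_i^2)\Big\}.$$
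The last step uses $e^{\epsilon(u+u^2)}\le1+\epsilon(u+2u^2)$, valid for $|u|\le1/2$ and $\epsilon\le1/4$. Hence
$$\log\mathbb Ee^{\pm t(T_h-\mathbb ET_h)}\le2t^2\lambda\eta M^2/q=x/2 .$$

Let $Z=\max_h|T_h-\mathbb ET_h|$. Then $\mathbb Ee^{tZ}\le e^{3x/2}$, so $\mathbb P(tZ>3x/2+u)\le e^{-u}$. It follows that $\|tZ\|_{L^2}\le3x/2+\sqrt2\le2x$, that is, $\|Z\|_{L^2}\le4r_0$.

Since $y$ is feasible in (S1), we have $\max_h|\langle h,\hat z-y\rangle_\Lambda|\le2(Z+r_0)$. Passing from a $1/2$-net to the sphere costs a factor of two. Thus $\zeta(\hat z)\le4(Z+r_0)$, which proves the lemma. ∎

### C.4 Proof of Lemma B.3

Work modulo $\ker\Lambda$, where $\mathcal F$ is closed. A minimizing sequence for $J_z$ has bounded second moments. It therefore has a weakly convergent subsequence along which the means converge. Lower semicontinuity gives a minimizer $\nu_z$.

For any $\nu$ with finite second moment and $0<t<1$,
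$$J_z((1-t)\nu_z+t\nu)=(1-t)J_z(\nu_z)+tJ_z(\nu)-t(1-t)\|\bar\nu-\bar\nu_z\|_\Lambda^2 .$$
Using minimality and letting $t\to0$ gives
$$J_z(\nu)\ge J_z(\nu_z)+\|\bar\nu-\bar\nu_z\|_\Lambda^2 .$$
In particular, all minimizers have the same mean. Jensen's inequality and comparison with a point mass give $2\|y-Q(y)\|_\Lambda^2\le J_y(\nu_y)\le2\sigma_*^2$.

Put $d=\|Q(z)-Q(y)\|_\Lambda$ and $u=\langle z-y,Q(z)-Q(y)\rangle_\Lambda$. Up to a constant, $J_z(\nu)-J_y(\nu)=-4\langle z-y,\bar\nu\rangle_\Lambda$. Applying the last display at $y$ and at $z$ therefore yields
$$d^2\le J_y(\nu_z)-J_y(\nu_y)\le4u-d^2 .$$
Hence $d^2\le2u$ and $J_y(\nu_z)\le2\sigma_*^2+4u$.

Write $\zeta=\zeta(z)$. For $f,f'\in\mathcal F$,
$$\langle z-y,f-f'\rangle_\Lambda\le\zeta\,(\|f-y\|_\Lambda+\|f'-y\|_\Lambda).$$
Integrating against $\nu_z\otimes\nu_y$ gives $u\le2\zeta\sqrt{2\sigma_*^2+4u}$. Thus $u\le16\zeta^2+3\zeta\sigma_*$, and the claim follows from $d^2\le2u$. ∎

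### C.5 Proof of Lemma B.4

We use the following two results.

- *Féray, Méliot and Nikeghbali (2016).* Suppose $n$ variables bounded in absolute value by $b$ have a dependency graph of maximum degree at most $\delta-1$. Then the $j$th cumulant of their sum has absolute value at most $n\,j^{j-2}(2\delta)^{j-1}b^j$.
- *Michelen and Sahasrabudhe (2019).* Suppose $X\in\{0,\dots,m\}$, with $m\ge2$, has standard deviation $s>0$. If $\mathbb Ez^X$ has no complex zero within distance $\beta\in(0,1)$ of $1$, then $d_{\rm K}((X-\mathbb EX)/s)\le C\log m/(\beta s)$.

Write $\Xi=n(\hat\tau_f-\tau)=\sum_i\Xi_i$ with $\Xi_i=\sum_k\xi_{ik}(y-f)_{ik}$. Since $|\xi_{i1}|+|\xi_{i2}|\le\eta$, we have $|\Xi_i|\le H:=2\eta M$. We may assume $\sigma_f\ge2H$, as otherwise (a) is trivial.

Let
$$X=\sum_i\lfloor n(\Xi_i+H)/H\rfloor\in\{0,\dots,2n^2\},\qquad \tilde\Xi=H(X-\mathbb EX)/n .$$
Then $|\tilde\Xi-\Xi|\le H$, so $\tilde\sigma=\operatorname{sd}(\tilde\Xi)$ is within $H$ of $\sigma_f$.

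By the first result with $b=2n$, the cumulant series of $X$ converges for complex $|t|<1/(4en\delta)$. By the identity theorem, $\mathbb Ee^{tX}$ equals the exponential of this series on that disc, so it has no zero there. Hence $\mathbb Ez^X\ne0$ for $|z-1|\le1/(24n\delta)$.

The second result now gives $d_{\rm K}(\tilde\Xi/\tilde\sigma)\le C\delta H\log n/\sigma_f$. Replacing $\tilde\Xi/\tilde\sigma$ by $\Xi/\sigma_f$ costs at most $CH/\sigma_f$. By Chebyshev's inequality, replacing $\Xi$ by $n(\tilde\tau-\tau)$ costs at most $u+\varrho^2/(u\sigma_f)^2$ for any $u>0$. Optimizing over $u$ proves (a).

For (b), pass to a subsequence along which $\sigma_f/s\to\theta\in[0,1]$. Use (a) if $\theta>0$ and Chebyshev's inequality if $\theta=0$. ∎

### C.6 Proof of Theorem 4.1

Set $g_0=\operatorname{clip}(\Pi_{V_1}y)$ if $N=1$, and $g_0=\operatorname{clip}(Q(y))$ otherwise. By (2) and Lemma B.3, $\sigma_0\le\sigma_*$. Moreover,
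$$\mathbb E\|\hat g_S-g_0\|_\Lambda^2\le C\rho^2 . \tag{8}$$
For $N=1$ this follows from (2) and Lemma B.1. For $N>1$ it follows from (2) and Lemmas B.2 and B.3.

Theorem 3.1(ii) with $f=g_0$ gives the first bound in (i), and the triangle inequality gives the second. Part (ii) is then Lemma B.4(a).

Since $\lambda\le L$, condition (6) implies $\rho+LM\log n=o(\sigma_*)$. The first claims of (iii) follow from (i) and Lemma B.4(b). If $N=1$ and an oracle minimizer lies in $\mathcal K$, then $g_0$ agrees with it modulo $\ker\Lambda$. Hence $\sigma_0=\sigma_*$, and (ii) gives the last claim. ∎

### C.7 Proof of Theorem 4.2

**Construction.** Treat every unit with probability $1/\eta$. A *star* consists of $\delta$ units, one of which is its hub. For each of its units, $\mathcal N_i$ contains only the hub, and $D_i$ is $d_1$ if the hub is treated and $d_2$ otherwise. Units not used below form stars of size one with zero outcomes. All outcomes under $d_2$ are zero.

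A *group* consists of $\ell=\lfloor\eta\rfloor$ stars, so it has between $L/2$ and $L$ units. Call it *unseen* if none of its hubs is treated. This has probability $(1-1/\eta)^\ell\ge1/4$.

Take $J\le p+\lfloor\log_2N\rfloor$ groups. Let $\mathbf 1_j$ indicate the $d_1$-coordinates of group $j$. If $J\le p$, use the span of these vectors as the feature space. Otherwise use the $2^{J-p}\le N$ spaces
$$\operatorname{span}\Big(\mathbf 1_1,\dots,\mathbf 1_{p-1},\ \mathbf 1_p+\sum_{j>p}\pm\mathbf 1_j\Big).$$
Repeat spaces if needed to obtain $N$ of them. Every vector $M\sum_j\pm\mathbf 1_j$ lies in $\mathcal F$. Put an independent uniform prior on its signs. The signs of unseen groups remain independent and uniform given the data.

**Part (a).** Take
$$J=\min\{p+\lfloor\log_2N\rfloor,\lfloor n/L\rfloor\}\ge\tfrac12\min\{\bar p,n/L\}.$$
Then $\sigma_*=0$ on the support of the prior. The expected posterior variance of $n\tau$ is at least $(J/4)(LM/2)^2$. This bounds the Bayes risk from below and proves (a).

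**Part (b).** Take $J=\lfloor c_0s_n^2/(2L^2M^2)\rfloor$ groups, so that $J\le\bar p/2$ and $J\to\infty$. Add
$$m=\Big\lceil\frac{s_n^2}{(\eta-1)\delta^2M^2}\Big\rceil$$
further stars on which all features vanish. Then $m/\eta\to\infty$. The number of units used is at most $(5/2+o(1))s_n^2/(LM^2)$, which is below $n$ for large $n$.

Each added star has a common $d_1$-outcome $\pm M$. Let $\mathcal Y_n$ consist of all sign choices for the groups and the added stars. For every such choice,
$$\sigma_*^2=m(\eta-1)\delta^2M^2\sim s_n^2 .$$
Independently of the group signs, draw $\theta$ from the beta law with both parameters equal to $\sqrt{m/\eta}$. Given $\theta$, make the added signs independently positive with probability $\theta$.

Let $m_1$ and $m_0$ count the treated and untreated added hubs, and let $J_0$ count the unseen groups. Under the joint law of the prior and the assignment,
$$\theta\to\tfrac12,\qquad m_1\sim m/\eta,\qquad m_0\sim m(1-1/\eta)$$
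in probability, and $\mathbb P(J_0\ge J/5)\to1$. The posterior of $\theta$ is a beta law whose parameters are both $(1+o_p(1))m_1/2$.

Given the data, $n\tau$ minus its posterior mean is a sum of three terms.

1. The first is $2\delta Mm_0(\theta-\mathbb E[\theta\mid\text{data}])$. By the normal limit of the beta law, it is asymptotically normal with variance $\delta^2M^2m_0^2/m_1$.
2. The second is $\delta M$ times the sum of the $m_0$ hidden signs, centered given $\theta$. By the classical Berry–Esseen theorem given $\theta$, it is asymptotically normal with variance $\delta^2M^2m_0$, and asymptotically independent of the first.
3. The third is $\ell\delta M$ times a sum of $J_0$ uniform signs. It is independent of the other two and asymptotically normal.

Thus the posterior of $n\tau$ is within $o_p(1)$, in Kolmogorov distance, of a normal law with variance
$$\delta^2M^2\,\frac{m_0m}{m_1}+J_0(\ell\delta M)^2\ge\Big(1+\frac{c_0}{40}-o_p(1)\Big)\sigma_*^2 .$$
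Uniformly over its position, an interval of length $2z\sigma_*$ therefore has posterior probability at most $2\Phi(z/\sqrt{1+c_0/40})-1+o_p(1)$. Apply this to the interval centered at $n\tilde\tau$ and take expectations. The minimum over $\mathcal Y_n$ is at most the prior average. ∎

### C.8 Proof of Corollary 5.1

Condition on $S'$, $A_{B'}$ and the training seed, which fixes $\hat V$. The exposures of free units keep their original joint law. Free units belong to $S''$ independently with probability $q'\ge q/2$.

Lemma B.1 therefore applies to $\check y$, with $y$ replaced by its restriction $y^\circ$ to the free units. A unit fails to be free with probability at most $\epsilon/2$, so $\mathbb E\|y-y^\circ\|_\Lambda^2\le\epsilon n\lambda M^2$. By (2), Pythagoras' theorem and conditional unbiasedness,
$$R\le\bar\sigma^2+\mathbb E\|\Pi_{\hat V}(y-y^\circ)\|_\Lambda^2+\mathbb E\|\Pi_{\hat V}(\check y-y^\circ)\|_\Lambda^2\le\bar\sigma^2+\lambda M^2\Big(\epsilon n+\frac{3pL}\epsilon\Big).$$
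Theorem 3.1 gives unbiasedness and the variance bound.

Since $\bar\sigma^2\le2n\lambda M^2$, the stated condition forces $\epsilon\to0$. It also gives $R\le(1+o(1))\bar\sigma^2$. Apply Theorem 3.1(i) and Lemma B.4(b) with $f=g$. ∎

### C.9 Proof of Proposition A.1

Let $l(U)$ be the first $l$ with $B_l\cap U=\emptyset$. Since $\mathsf E_B\chi_U=\mathbf 1(B\cap U=\emptyset)\chi_U$, we have $\xi^{(l)}=\sum_{U:\,l(U)=l}\chi_Uc_U$. Given the subsamples, this vector is centered and independent of $\hat g_{S_l}$. This proves unbiasedness.

The event $\{l(U)\ge l\}$ is independent of $(S_l,A)$ and has probability at most $4^{1-l}$. So for every fixed $f$,
$$\mathbb E\{(\hat g_{S_l}-f)^\top\xi^{(l)}\}^2\le\sum_U\mathbb E\big[\mathbf 1(l(U)\ge l)\{c_U^\top(\hat g_{S_l}-f)\}^2\big]\le4^{1-l}\,\mathbb E\|\hat g_S-f\|_\Lambda^2 .$$
Taking $f=g$ and $f=0$ gives
$$\|G_\infty-\xi^\top g\|_{L^2}\le2\sqrt v,\qquad\|G_\infty-G_K\|_{L^2}\le2^{1-K}M\sqrt{2n\lambda}\le2M\sqrt\lambda .$$

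The subsample $S_{l(U)}$ has the law of $S$ given $B\cap U=\emptyset$. Hence $\mathbb E[G_\infty\mid A]$ is the sum in (5). Since $\mathbb E\operatorname{Var}(G_\infty\mid A)\le4v$, averaging $T$ draws proves the bound. ∎

### C.10 Proof of Proposition A.2

We have $\lambda\le\|\tilde\Lambda\|_{\rm op}\le\Omega$ and $v\le2n\lambda M^2$. Hence $\epsilon v=o(\sigma^2)$, and Theorem 3.1(iii) gives a standard normal limit for $n(\hat\tau-\tau)/\sigma$. It remains to show that $\hat s^2\ge(1-o_p(1))\sigma^2$.

Consider $\Gamma=\sum_{a,b}\omega_{ab}(I_aI_b-\pi_{ab})e_ae_b$, whose terms are bounded by $4M^2|\omega_{ab}|$. Call an index $(i,k)$ *touched* if $\mathcal N_i$ meets $B$. The expected number of touched indices is at most $2\epsilon n$. Terms with a touched index therefore contribute at most $16\epsilon nM^2\Omega$ to $\mathbb E|\Gamma|$.

Given $(S,A_B)$, the other terms are centered. The term $(a,b)$ is correlated only with terms containing one of at most $4\delta$ indices. Those terms have total weight $\sum|\omega|\le8\delta\Omega$. The conditional variance is thus at most $16M^4\cdot2n\Omega\cdot8\delta\Omega$. Consequently,
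$$\mathbb E|\Gamma|\le16M^2\Omega\big(\epsilon n+\sqrt{n\delta}\big)=o(\sigma^2).$$
By $\tilde\Lambda\succeq\Lambda$ and Jensen's inequality,
$$\hat s^2\ge\|y-\mathbb E_S\hat g_S\|_\Lambda^2-o_p(\sigma^2).$$

For $W\ne\emptyset$, the coefficient of $\chi_W$ in $\hat g_S$ vanishes unless $W\subseteq B$. This event has probability at most $\epsilon$ by (4). Parseval's identity and Cauchy–Schwarz, as in C.1, give $\mathbb E\|\mathbb E_S\hat g_S-g\|_\Lambda^2\le\epsilon v=o(\sigma^2)$. Hence $\hat s^2\ge(1-o_p(1))\sigma^2$. ∎
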